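# Moving Ridges: Bandit Convex Optimization When the Relevant Direction Changes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit convex optimization in $d$ dimensions when each loss is a ridge function, meaning that it depends on a single unknown linear projection of the action. Lattimore (2021) proved that the regret over $T$ rounds is $\tilde O(d\sqrt T)$ if the projection is fixed, and asked whether it can be allowed to change between rounds. We show that it cannot: with a moving direction, the minimax regret on the unit ball is $\tilde\Omega(d^{4/3}\sqrt T)$ at polynomial horizons. For least-squares losses with unobserved covariates we determine the rate, which is $\tilde\Theta(d^{5/4}\sqrt T)$. The upper bound holds for all convex quadratic losses on any convex body and improves on $\tilde O(d^{3/2}\sqrt T)$. On the ball, it is attained by solving one convex program of polynomial size per round.

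## 1 Introduction

In bandit convex optimization, a learner chooses a point $z_t$ from a convex set in $\mathbb R^d$ and observes only the loss $f_t(z_t)$. Many losses in machine learning share three features: (i) they have the ridge form $f_t(z)=g_t(\langle\theta_t,z\rangle)$; (ii) the link $g_t$ is convex; and (iii) the direction $\theta_t$, typically a covariate vector, is different in every round. We consider the case where the learner sees neither $g_t$ nor $\theta_t$.

Two special cases have regret $\tilde O(d\sqrt T)$: linear links with a moving direction, and convex links with a fixed direction. The question is whether this rate survives when the link is curved and the direction also moves.

**Related Work on Ridge Losses:** Lattimore (2021) proved the bound for a fixed direction. An early version of that paper claimed it for moving directions too. The claim was withdrawn because ridge functions are not closed under averaging, and the extension was posed as an open question.

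For general convex losses, the regret is $\tilde O(d^{3/2}\sqrt T)$ (Bakhtiari et al., 2026), and Rajaraman and Han (2026) prove a lower bound of order $d^{4/3}\sqrt T$. Their losses depend on many directions at once. Our lower bounds use their idea of hiding a linear map in the loss and tracking the Fisher information about it. Appendix A discusses further work.

**Our Contributions:** We answer Lattimore's question in the negative, already for i.i.d. losses on the Euclidean ball. We also introduce DAMP, a framework that explores rarely and damps the estimated curvature, and show that it is nearly optimal for least squares. The table gives the coefficient of $\sqrt T$, up to logarithms.

| Losses | Previously known | This paper |
|---|---|---|
| Ridge, moving direction | between $d$ and $d^{3/2}$ | at least $d^{4/3}$ |
| Least squares | between $d$ and $d^{3/2}$ | exactly $d^{5/4}$ |
| Convex quadratic | between $d$ and $d^{3/2}$ | exactly $d^{5/4}$ |

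## 2 Problem formulation

*Sequence of events:* A convex body $\mathcal K\subset\mathbb R^d$ and a horizon $T$ are known. An adversary fixes $f_1,\dots,f_T:\mathcal K\to[0,1]$ in advance. In round $t$, the learner chooses $z_t\in\mathcal K$, possibly at random, and observes $f_t(z_t)$ exactly.

*Assumptions:* We consider three classes of losses with values in $[0,1]$.

**Definition 1 (Loss Classes).**

- $\mathcal F_{\rm ridge}$ contains the convex, 1-Lipschitz functions of the form $g(\langle\theta,z\rangle)$.
- $\mathcal F_{\rm sq}$ contains the members of $\mathcal F_{\rm ridge}$ of the form $(\langle a,z\rangle+b)^2$.
- $\mathcal F_{\rm quad}$ contains the convex polynomials of degree at most two.

Thus $\mathcal F_{\rm sq}\subset\mathcal F_{\rm ridge}\cap\mathcal F_{\rm quad}$. Choosing each $f_t$ freely from $\mathcal F_{\rm ridge}$ gives Lattimore's setting without the requirement of a common direction.

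*Performance metric:* The learner competes with the best fixed action.

**Definition 2 (Minimax Regret).**
$$R_T(\mathcal F,\mathcal K)=\inf_{\text{learner}}\ \sup_{f_1,\dots,f_T\in\mathcal F}\ \max_{z\in\mathcal K}\ \mathbb E\sum_{t=1}^T\big(f_t(z_t)-f_t(z)\big).$$

We write $\mathbb B$ for the Euclidean unit ball. The symbols $c,C$ denote positive absolute constants whose values may change between occurrences.

## 3 Motivating example

Suppose that a linear predictor is tuned on private records, and each record returns only its squared error. Every loss has rank one, but the average loss can have full rank. Indeed, if $A$ is an affine map and $\xi$ is an isotropic random vector, then
$$\mathbb E\langle\xi,A(z)\rangle^2=\|A(z)\|^2 .$$
If $\xi$ is also rotation invariant and unobserved, this measurement reveals nothing about $A(z)$ except its norm. A fresh measurement in each round therefore lets ridge losses impose curvature in all directions while disclosing little about it.

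The following heuristic explains the exponent $5/4$. Split $z=(x,y)$, and take the average loss to be roughly $\epsilon\|x-u\|^2+\kappa\|y-Wx\|^2$, with $u$ and $W$ unknown. The learner has three options:

- Learn $u$ without $W$. This takes about $d^2/\epsilon^2$ probes, each costing $\kappa$.
- Learn $W$ first. This takes about $d^3/\kappa^2$ probes, each costing $\kappa$.
- Learn neither, and pay $\epsilon T$.

For $\kappa=\epsilon\sqrt d$ and $\epsilon=d^{5/4}/\sqrt T$, all three cost $d^{5/4}\sqrt T$. Appendix C proves the bound against every learner.

## 4 DAMP framework and algorithms

DAMP applies to $\mathcal F_{\rm quad}$ and uses the parameters
$$\lambda=\frac1{2\sqrt d},\qquad \eta=d^{-1/4}\sqrt{\frac{\log(3dT)}T},\qquad \gamma=36\eta d^{3/2}.$$
We assume $\gamma\le1/2$, since otherwise our upper bounds hold for any learner. Each round has four steps.

**(i) Target Selection:** Given a distribution $p$ on $\mathcal K$ with mean $\mu$, and an exploration distribution $\nu$ on $\mathcal K$, draw a target
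$$v\sim\lambda p+\gamma\nu+(1-\lambda-\gamma)\delta_\mu .$$

**(ii) Measurement:** Draw $s$ uniformly from $\{0,\frac12,1\}$ and play $z_t=\mu+s(v-\mu)$.

**(iii) Damped Estimation:** Write $f_t=f_t(\mu)+h_1+h_2$, where $h_1(z)=\langle\nabla f_t(\mu),z-\mu\rangle$ and $h_2(z)=(z-\mu)^\top H(z-\mu)\ge0$. Estimate the damped loss
$$\ell_t=h_1+\lambda h_2 .$$
The estimates use weights $c_1(s)$ and $c_2(s)$, whose values at $s=0,\frac12,1$ are $(-9,12,-3)$ and $(6,-12,6)$, respectively.

**(iv) Update:** Pass the estimate to a full-information algorithm.

The next lemma shows that the damped curvature is enough to pay for sampling from $p$.

**Lemma 1.** *Conditionally on the past, $\mathbb E[c_j(s)f_t(z_t)\mid v]=h_j(v)$ for $j=1,2$. Moreover, for all $z\in\mathcal K$,*
$$\mathbb Ef_t(z_t)-f_t(z)\le\lambda\,\mathbb E_ph_2-\ell_t(z)+\gamma .$$

The linear part has $d$ coefficients and will contribute variance $O(d/\lambda)$. The damped quadratic part will contribute $O(\lambda d^2)$. Our choice of $\lambda$ makes both $O(d^{3/2})$.

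### 4.1 Construction of DAMP variants

**DAMP-N** works on any convex body, using a finite net. By John's theorem, choose affine coordinates in which $\mathbb B\subset\mathcal K\subset d\mathbb B$. Let $\mathcal N$ be a maximal $1/T$-separated subset of $\mathcal K$, so that $|\mathcal N|\le(3dT)^d$.

We use the theorem of Kiefer and Wolfowitz (1960). For a finite set of vectors spanning a space of dimension at most $n$, there is a distribution on the set whose second-moment matrix $M$ is invertible on that space and satisfies $\phi^\top M^{-1}\phi\le n$ for every $\phi$ in the set. We call it an *optimal design*. Inverses in Algorithm 1 are taken on the corresponding spans.

> **Algorithm 1 (DAMP-N).** For $t=1,\dots,T$:
>
> 1. Set $p_t(z)\propto\exp(-\eta\sum_{i<t}\hat\ell_i(z))$ on $\mathcal N$, and let $\mu$ be its mean.
> 2. Let $\phi_1(z)=z-\mu$ and $\phi_2(z)=(z-\mu)\otimes(z-\mu)$. Let $\nu$ be the average of optimal designs on $\mathcal N$ for $\phi_1$ and $\phi_2$.
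> 3. Perform steps (i) and (ii) with $p=p_t$. Let $M_j=\mathbb E_v[\phi_j(v)\phi_j(v)^\top]$.
> 4. Set $\hat h_j(z)=c_j(s)f_t(z_t)\,\phi_j(z)^\top M_j^{-1}\phi_j(v)$ and $\hat\ell_t=\hat h_1+\lambda\hat h_2$.

**DAMP-B** works on the ball and stores only a mean and a covariance matrix. It is described in Appendix B.

## 5 Theoretical results

We first give the guarantee for DAMP and then the lower bounds. All proofs are in Appendix C.

**Theorem 1.** *For every convex body $\mathcal K$ and all losses in $\mathcal F_{\rm quad}$, DAMP-N has expected regret at most*
$$Cd^{5/4}\sqrt{T\log(3dT)} .$$
*For $\mathcal K=\mathbb B$, DAMP-B has the same guarantee and solves one convex program in $O(d^2)$ variables per round.*

The exponent cannot be improved, even if each loss is the square of one affine function.

**Theorem 2.** *If $d\ge8$ and $T\ge Cd^{11/2}$, then*
$$R_T(\mathcal F_{\rm sq},\mathbb B)\ge c\,d^{5/4}\sqrt T .$$

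These two theorems determine the minimax regret of $\mathcal F_{\rm sq}$ and $\mathcal F_{\rm quad}$ on the ball within a factor $O(\sqrt{\log T})$. The absolute-value link is harder by a further power of $d$.

**Theorem 3.** *If $d\ge8$ and $T\ge Cd^{13/3}$, then*
$$R_T(\mathcal F_{\rm ridge},\mathbb B)\ge \frac{c\,d^{4/3}\sqrt T}{(\log d)^{2/3}} .$$
*This holds already for losses of the form $b+|\langle a,z\rangle+b'|$.*

Taking $T=d^6$ with $d$ large rules out every bound of the form $d\sqrt T\operatorname{polylog}(dT)$ for moving directions.

Lattimore (2021) also asked whether his reduction from the information ratio to regret remains valid for moving directions. He verified its hypothesis for ridge functions, so its validity would give regret $O(d\sqrt T\log T)$ on the ball. The reduction therefore fails in this setting.

## 6 Conclusion and limitations

The $d\sqrt T$ rate for convex ridge losses does not extend to moving directions. For least squares and convex quadratics, the correct rate is $d^{5/4}\sqrt T$ up to logarithms.

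**Limitations:** For unrestricted links we do not determine the exponent of $d$, which lies between $4/3$ and $3/2$. The lower bounds require the stated polynomial horizons. DAMP-N takes time exponential in $d$. The analysis of DAMP-B assumes exact arithmetic and exact solution of its convex programs.

## Appendix A. Related works

***Structured losses:*** Saha et al. (2021) study losses that factor through a scalar map known to the learner. Suggala et al. (2021) give an efficient algorithm with $\tilde O(\operatorname{poly}(d)\sqrt T)$ regret for convex quadratics. Treating a quadratic as a linear function of $O(d^2)$ features, and running the algorithm of Bubeck et al. (2012) on a net, gives $\tilde O(d^{3/2}\sqrt T)$ without using convexity.

***Algorithmic tools:*** DAMP-N uses the estimator and exploration scheme of linear bandits (Bubeck et al., 2012). Surrogates that retain a fraction of the curvature appear in Bubeck et al. (2017) and Lattimore and György (2023). Our gain comes from estimating that curvature with rare, long steps. Log-determinant regularization of moment matrices appears in Kotłowski and Neu (2019) and Zimmert and Lattimore (2022).

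***Lower bounds:*** The hidden map, the trade-off between learning it and learning the optimum, and the use of posterior Fisher information are due to Rajaraman and Han (2026). The preprint arXiv:2612.50388 determines sharp rates for specific families with a hidden map. We realize such a trade-off with a single projection per round. The proof also uses the integration by parts behind the van Trees inequality (Gill and Levit, 1995), the usual argument for Hardy's inequality, and a self-normalization recursion going back to Lai and Wei (1982).

## Appendix B. Description of DAMP-B

Identify a quadratic $\ell$ with the symmetric matrix $L$ for which $\ell(z)=(1,z)^\top L(1,z)$. Let $\hat L_i$ represent $\hat\ell_i$, and let
$$\mathcal M=\{M\in\mathbb R^{(d+1)\times(d+1)}:M\succ0,\ M_{00}=1,\ \operatorname{tr}M\le2\}.$$

> **Algorithm 2 (DAMP-B).** For $t=1,\dots,T$:
>
> 1. Compute
> $$M_t=\begin{pmatrix}1&\mu^\top\\ \mu&\Sigma+\mu\mu^\top\end{pmatrix}=\arg\min_{M\in\mathcal M}\ \eta\sum_{i<t}\langle\hat L_i,M\rangle-\log\det M .$$
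> 2. Draw $\xi$ uniformly from the sphere of radius $\sqrt d$. Flip its sign if necessary so that $e=\Sigma^{1/2}\xi$ satisfies $\langle\mu,e\rangle\le0$.
> 3. Let $\rho=\max\{1,\|e\|^2/\operatorname{tr}\Sigma\}$. Choose $a\ge a'>0$ with $aa'=1/\rho$ and $\mu+ae,\ \mu-a'e\in\mathbb B$. Set $q=a'/(a+a')$.
> 4. Take $v=\mu+ae$ with probability $\lambda q+\gamma$, take $v=\mu-a'e$ with probability $\lambda(1-q)$, and otherwise take $v=\mu$. Perform step (ii).
> 5. Set
> $$Y_j=\frac{\mathbf 1\{v=\mu+ae\}\,c_j(s)f_t(z_t)}{a^j(\lambda q+\gamma)},\qquad \Xi=\frac{d+2}{2d}\xi\xi^\top-\frac12I .$$
> 6. Writing $\tilde z=\Sigma^{-1/2}(z-\mu)$, set $\hat\ell_t(z)=Y_1\langle\xi,\tilde z\rangle+\lambda Y_2\,\tilde z^\top\Xi\tilde z$.

Step 3 is always possible. The line through $\mu$ in direction $e$ meets the unit sphere at $\mu+a_0e$ and $\mu-a_0'e$, where $a_0\ge a_0'>0$ and
$$a_0a_0'=\frac{1-\|\mu\|^2}{\|e\|^2}\ge\frac{\operatorname{tr}\Sigma}{\|e\|^2}\ge\frac1\rho .$$
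Shrink $a_0$ and $a_0'$ by a common factor to obtain $a$ and $a'$.

## Appendix C. Proofs

### C.1 Proof of Lemma 1

We have $f_t(z_t)=f_t(\mu)+sh_1(v)+s^2h_2(v)$. Substituting the three values of $s$ proves the first claim.

For the second, use $\mathbb E_ph_1=0$, $h_2\ge0$ and $0\le f_t\le1$ to obtain
$$\mathbb Ef_t(z_t)\le f_t(\mu)+\lambda\mathbb E_ph_2+\gamma .$$
Now subtract $f_t(z)\ge f_t(\mu)+\ell_t(z)$. ∎

### C.2 Proof of Theorem 1

**DAMP-N.** Condition on the past. For $z\in\mathcal N$, the vector $\phi_j(z)$ lies in the range of $M_j$, and $h_j$ is linear in $\phi_j$. Lemma 1 therefore gives $\mathbb E\hat h_j(z)=h_j(z)$.

Each optimal design has weight $\gamma/2$, and $|c_j|\le12$. By Cauchy–Schwarz, $|\hat h_j(z)|\le24d^j/\gamma$. Hence $\eta|\hat\ell_t(z)|\le36\eta d^{3/2}/\gamma=1$.

Since $M_j\succeq\lambda\mathbb E_{p_t}\phi_j\phi_j^\top$,
$$\mathbb E\langle p_t,\hat h_j^2\rangle\le144\,\mathbb E_{p_t}\phi_j^\top M_j^{-1}\phi_j\le144d^j/\lambda .$$
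It follows that $\mathbb E\langle p_t,\hat\ell_t^2\rangle\le288(d/\lambda+\lambda d^2)=720d^{3/2}$.

The standard exponential-weights inequality, valid when $\eta|\hat\ell_t|\le1$, states that
$$\sum_t\big(\langle p_t,\hat\ell_t\rangle-\hat\ell_t(z)\big)\le\frac{\log|\mathcal N|}\eta+\eta\sum_t\langle p_t,\hat\ell_t^2\rangle .$$
Because $\langle p_t,\ell_t\rangle=\lambda\mathbb E_{p_t}h_2$, Lemma 1 bounds the expected regret against $z\in\mathcal N$ by
$$\frac{d\log(3dT)}\eta+720\eta d^{3/2}T+\gamma T=757\,d^{5/4}\sqrt{T\log(3dT)} .$$

For any $z\in\mathcal K$, some $z'\in\mathcal N$ lies within $1/T$ of $(1-1/T)z$. Since $\mathbb B\subset\mathcal K$, we have $z'\in(1-1/T)z+\mathcal K/T$, and convexity gives $f_t(z')\le f_t(z)+1/T$. Restricting to the net thus costs at most one.

**DAMP-B.** Given $\xi$, put mass $q$ on $\mu+ae$ and mass $1-q$ on $\mu-a'e$. This law has mean $\mu$ and covariance $aa'ee^\top\preceq ee^\top$. Let $p$ be its average over $\xi$, and let $\nu$ be the law of $\mu+ae$. Then Lemma 1 applies, with
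$$\lambda\mathbb E_ph_2\le\lambda\operatorname{tr}(H\Sigma)=\langle L_t,M_t\rangle,$$
where $L_t$ represents $\ell_t$.

*Unbiasedness.* We have $\mathbb E[Y_1\mid\xi]=\langle\nabla f_t(\mu),e\rangle$ and $\mathbb E[Y_2\mid\xi]=e^\top He$. The resulting expression for $\mathbb E[\hat\ell_t\mid\xi]$ is even in $\xi$, so the sign flip has no effect. For uniform $\xi$ and symmetric $Q$,
$$\mathbb E\xi\xi^\top=I,\qquad \mathbb E[(\xi^\top Q\xi)\xi\xi^\top]=\frac d{d+2}\big(2Q+(\operatorname{tr}Q)I\big).$$
Thus $\mathbb E[(\xi^\top Q\xi)\Xi]=Q$, and $\mathbb E\hat L_t=L_t$.

*Size of the estimate.* The same identity gives $\mathbb E\rho^2\le4$. Also $1\le\rho\le d$, $a^2\ge1/\rho$ and $qa^2\ge1/(2\rho)$. Therefore
$$|Y_j|\le12d^{j/2}/\gamma,\qquad \mathbb EY_j^2\le288\,\mathbb E\rho^j/\lambda\le1152/\lambda .$$
Write $M_t=BB^\top$ with $B=\begin{pmatrix}1&0\\ \mu&\Sigma^{1/2}\end{pmatrix}$, and set $\tilde L=B^\top\hat L_tB$. Since $\|\Xi\|_F\le d$, we have $\|\tilde L\|_F^2\le dY_1^2+\lambda^2d^2Y_2^2$. Hence
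$$\eta\|\tilde L\|_F\le18\eta d^{3/2}/\gamma=\tfrac12,\qquad\mathbb E\|\tilde L\|_F^2\le Cd^{3/2}.$$

*Regret.* Let $\Psi=-\log\det$, with Bregman divergence $D_\Psi$. The standard inequality for follow-the-regularized-leader (Lattimore and Szepesvári, 2020, Chapter 28) states that, for $M\in\mathcal M$,
$$\sum_t\langle\hat L_t,M_t-M\rangle\le\frac{\Psi(M)-\Psi(M_1)}\eta+\sum_t\sup_{M'\succ0}\Big[\langle\hat L_t,M_t-M'\rangle-\frac{D_\Psi(M',M_t)}\eta\Big].$$
The supremum is attained at $M'=B(I+\eta\tilde L)^{-1}B^\top$. Its value is $\operatorname{tr}\tilde L-\eta^{-1}\log\det(I+\eta\tilde L)\le\eta\|\tilde L\|_F^2$.

The matrix $M_1=\operatorname{diag}(1,I/d)$ is the moment matrix of the uniform law on the unit sphere. Given $z\in\mathbb B$, mix $\delta_z$ with this law, using weights $1-1/T$ and $1/T$. The moment matrix $M$ of the mixture lies in $\mathcal M$ and satisfies $M\succeq M_1/T$. Thus $\Psi(M)-\Psi(M_1)\le(d+1)\log T$. Averaging Lemma 1 over the mixture bounds the regret against $z$ by
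$$1+\frac{(d+1)\log T}\eta+C\eta d^{3/2}T+\gamma T\le Cd^{5/4}\sqrt{T\log(3dT)}.\qquad∎$$

### C.3 The hard instances

Let $k=\lfloor d/2\rfloor\ge4$ and $m=2k+1$. Write $z=(x,y)$ with $x,y\in\mathbb R^k$, ignoring the last coordinate if $d$ is odd.

**Prior.** The unknown parameter is $\Theta=\binom{W}{u^\top}\in\mathbb R^{(k+1)\times k}$. Let $\pi_0$ be the density with independent $N(0,1/(400k))$ entries. Define
$$\chi(\Theta)=\min\{1,(2-4\|\Theta\|_{\rm op})_+\},\qquad\pi=\chi^2\pi_0/Z,$$
where $Z$ is the normalizing constant. Under $\pi$, both $\|W\|_{\rm op}$ and $\|u\|$ are at most $1/2$.

Under $\pi_0$, the standard Gaussian bound gives $\mathbb E\|\Theta\|_{\rm op}\le(\sqrt k+\sqrt{k+1})/(20\sqrt k)\le1/8$. By Markov's inequality, $Z\ge1/2$. The function $\chi$ is 4-Lipschitz, and $\chi\nabla\log\pi=2\nabla\chi-400k\chi\Theta$ almost everywhere on $\{\chi>0\}$. Consequently,
$$\mathbb E_\pi\|\nabla_W\log\pi\|_F^2\le Ck^3,\qquad\mathbb E_\pi\|\nabla_u\log\pi\|^2\le Ck^2.\tag{1}$$

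**Randomness in each round.** Independently draw $\xi_t$ and $b_t$ as follows.

- The vector $\xi_t$ is uniform on the sphere of radius $\sqrt m$ in $\mathbb R^m$.
- The offset $b_t$ has density $\varphi(b)\propto\cos^4(2\pi(b-\frac12))$ on $[\frac14,\frac34]$.

The density $\varphi$ is $C^2$ on $\mathbb R$, and both $\int(\varphi')^2/\varphi$ and $\int(\varphi'')^2/\varphi$ are finite.

Let $\zeta$ denote a coordinate of $\xi_t$. Then $\mathbb E\zeta^2=1$ and $\mathbb E\zeta^4\le3$, so Hölder's inequality gives $\mathbb E|\zeta|\ge1/\sqrt3$. The density of $\zeta$ is proportional to $(1-\zeta^2/m)^{(m-3)/2}$. Integration by parts therefore gives, for $C^1$ functions $g$,
$$\mathbb E[\zeta g(\zeta)]=\mathbb E\Big[\frac{m-\zeta^2}{m-1}\,g'(\zeta)\Big].\tag{2}$$

Put $r=y-Wx$ and $r_t=y_t-Wx_t$.

**Instance S.** Let $\epsilon=k^{5/4}/\sqrt T$ and $\kappa=\epsilon\sqrt k$. Set
$$A(z)=(\sqrt\epsilon\,x,\ \sqrt\kappa\,r,\ 0),\qquad f_t(z)=\big(b_t-2\epsilon\langle u,x\rangle+\langle\xi_t,A(z)\rangle\big)^2 .$$
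The linear function of $z$ inside the square has norm at most $C\sqrt{k\kappa}$. This is at most $1/8$ when $T\ge Ck^{11/2}$. The expression being squared then lies in $[\frac18,\frac78]$, and $f_t\in\mathcal F_{\rm sq}$. We take the observation to be $o_t=\sqrt{f_t(z_t)}$, which carries the same information as the loss.

**Instance A.** Let $\epsilon=k^{4/3}(\log k)^{-2/3}/\sqrt T$ and $\kappa=\epsilon^2\sqrt T/k\ge\epsilon$. Set
$$A(z)=\big(\epsilon x,\ \kappa r,\ \epsilon(1-\langle u,x\rangle)\big),\qquad f_t(z)=b_t+|\langle\xi_t,A(z)\rangle| .$$
The second term of $f_t$ and its Lipschitz constant are at most $C\kappa\sqrt k$. This is at most $1/4$ when $T\ge Ck^{13/3}$, so $f_t\in\mathcal F_{\rm ridge}$. Here $o_t=f_t(z_t)$.

**Comparator.** Let $\beta=4\epsilon\le1$ in Instance S and $\beta=1$ in Instance A. Define
$$Q(x)=\|x\|^2-2\langle u,x\rangle+\beta\langle u,x\rangle^2,\qquad x^*=\frac u{1+\beta\|u\|^2},\qquad z^*=(x^*,Wx^*)\in\mathbb B .$$
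Then $x^*$ minimizes $Q$, and $Q(x)-Q(x^*)\ge\|x-x^*\|^2$. The Jacobian of $u\mapsto x^*$ is symmetric and satisfies
$$\frac{\partial x^*}{\partial u}\succeq\frac{1-\beta\|u\|^2}{(1+\beta\|u\|^2)^2}I\succeq\frac{12}{25}I.\tag{3}$$

Both instances generate the whole loss sequence independently of the learner. It therefore suffices to bound
$$\mathcal R=\mathbb E\sum_t\big(f_t(z_t)-f_t(z^*)\big)$$
from below for every deterministic learner, with $\Theta\sim\pi$. Fix such a learner. All its actions are functions of $o=(o_1,\dots,o_T)$.

### C.4 Lemmas for the lower bounds

By rotation invariance, $\langle\xi_t,A(z)\rangle$ has the law of $\|A(z)\|\zeta$. Thus the conditional density $P_t$ of $o_t$ depends on $\Theta$ only through $Wx_t$ and $\langle u,x_t\rangle$.

Let $S_W$ and $S_u$ be the gradients, in $W$ and $u$, of the logarithm of the joint density $\pi\prod_tP_t$. They have the form
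$$S_W=\nabla_W\log\pi+\sum_t\psi_tx_t^\top,\qquad S_u=\nabla_u\log\pi+\sum_t\psi_t'x_t,$$
with $\psi_t\in\mathbb R^k$ and $\psi'_t\in\mathbb R$. Let $\mathbb E_t$ denote conditioning on $(\Theta,o_1,\dots,o_{t-1})$. Differentiating $\int P_t=1$ gives $\mathbb E_t\psi_t=0$ and $\mathbb E_t\psi_t'=0$.

For fixed $o$, the joint density is Lipschitz and compactly supported in $\Theta$. Hence, for fields $\Phi(\Theta,o)$ that are $C^1$ in $\Theta$,
$$\mathbb E[\langle S_W,\Phi\rangle\mid o]=-\mathbb E[\operatorname{div}_W\Phi\mid o].\tag{4}$$
The same identity holds with $u$ in place of $W$.

Set $w_t=1$ in Instance S, and $w_t=\epsilon/\sqrt{\epsilon^2+\kappa^2\|r_t\|^2}$ in Instance A.

**Lemma 2.** *In both instances, $\mathbb E_t(\psi_t')^2\le C\epsilon^2w_t^2$. In Instance S, $\mathbb E_t\|\psi_t\|^2\le C\kappa^2\|r_t\|^2$. In Instance A, $\mathbb E_t\|\psi_t\|^2\le C\kappa^2$.*

*Proof.* In Instance S, $P_t=\mathbb E_\zeta\varphi(o_t-a-\sqrt\tau\zeta)$, where $a=-2\epsilon\langle u,x_t\rangle$ and $\tau=\epsilon\|x_t\|^2+\kappa\|r_t\|^2$. Using (2) for the second identity,
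$$\partial_aP_t=-\mathbb E_\zeta\varphi',\qquad\partial_\tau P_t=\frac12\mathbb E_\zeta\Big[\frac{m-\zeta^2}{m-1}\varphi''\Big],$$
where the derivatives of $\varphi$ are evaluated at $o_t-a-\sqrt\tau\zeta$. By Cauchy–Schwarz,
$$\int\frac{(\partial_aP_t)^2}{P_t}\le\int\frac{(\varphi')^2}\varphi,\qquad\int\frac{(\partial_\tau P_t)^2}{P_t}\le\int\frac{(\varphi'')^2}\varphi .$$
The gradient of $\tau$ with respect to $Wx_t$ is $-2\kappa r_t$, so the chain rule gives both claims.

In Instance A, $P_t=\mathbb E_\zeta\varphi(o_t-\sigma|\zeta|)$ with $\sigma=\|A(z_t)\|$. Cauchy–Schwarz gives $\int(\partial_\sigma P_t)^2/P_t\le\mathbb E\zeta^2\int(\varphi')^2/\varphi$. The gradient of $\sigma$ with respect to $Wx_t$ has norm $\kappa^2\|r_t\|/\sigma\le\kappa$. Its derivative with respect to $\langle u,x_t\rangle$ has magnitude at most $3\epsilon^2/(2\sigma)$. This is at most $3\epsilon w_t$, because $\sigma^2\ge\epsilon^2/4+\kappa^2\|r_t\|^2$. ∎

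**Lemma 3.** *Let $N_t=N_{t-1}+g_ta_t^\top$ be an adapted matrix sequence. Suppose that $a_t\in\mathbb R^k$ is bounded and predictable, $\mathbb E_tg_t=0$, and $\mathbb E_t\|g_t\|^2\le C$. For $\alpha>0$, put $V_t=\alpha I+\sum_{i\le t}a_ia_i^\top$. Then*
$$\mathbb E\|N_TV_T^{-1/2}\|_F^2\le\mathbb E\|N_0\|_F^2/\alpha+C\,\mathbb E\log\det(V_T/\alpha).$$

*Proof.* Since $V_t$ is predictable and $V_t\succeq V_{t-1}$,
$$\mathbb E_t\|N_tV_t^{-1/2}\|_F^2\le\|N_{t-1}V_{t-1}^{-1/2}\|_F^2+Ca_t^\top V_t^{-1}a_t .$$
Also $a_t^\top V_t^{-1}a_t=1-\det V_{t-1}/\det V_t\le\log(\det V_t/\det V_{t-1})$. Sum over $t$. ∎

The following two matrices measure the information collected about $W$ and $u$, respectively:
$$J=I+k^{-2}\,\mathbb E[S_W^\top S_W\mid o],\qquad U=I+\frac{\epsilon^2}k\sum_tw_t^2x_tx_t^\top .$$
The next lemma shows that $r_t$ can be small only in directions where $J$ is large.

**Lemma 4.** *For every $t$ and every $\delta>0$,*
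$$x_t^\top J^{-1}x_t\cdot\mathbb E\Big[\frac1{\delta^2+\|r_t\|^2}\,\Big|\,o\Big]\le4,\qquad x_t^\top J^{-1}x_t\le4\big(\mathbb E[\|r_t\|\mid o]\big)^2 .$$

*Proof.* Condition on $o$ throughout. Put $e=J^{-1}x_t$, $\omega=(\delta^2+\|r_t\|^2)^{-1}$ and $\Phi=\omega r_te^\top$. Then
$$-\operatorname{div}_W\Phi=\langle e,x_t\rangle\big(k\omega-2\omega^2\|r_t\|^2\big)\ge(k-2)\langle e,x_t\rangle\omega .$$
On the other hand,
$$\mathbb E\langle S_W,\Phi\rangle\le\sqrt{\mathbb E\,\omega^2\|r_t\|^2}\,\sqrt{\mathbb E\|S_We\|^2}\le k\sqrt{\langle e,x_t\rangle\,\mathbb E\omega}.$$
By (4), $\langle e,x_t\rangle\mathbb E\omega\le k^2/(k-2)^2\le4$. For the second claim, Jensen's inequality gives $\mathbb E\omega\ge(\delta+\mathbb E\|r_t\|)^{-2}$. Let $\delta\to0$. ∎

**Lemma 5.** *Suppose that, for an absolute constant $C$,*
$$\text{(a)}\ \ \mathbb E\log\det J\le Ck,\qquad\text{(b)}\ \ \frac{\epsilon^2}k\sum_t\mathbb E\big[w_t^2\,x_t^\top J^{-1}x_t\big]\le Ck .$$
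*Then $\mathbb E\|x_t-x^*\|^2\ge c$ for every $t$.*

*Proof.* Since $U\preceq J+(U-I)$,
$$\log\det U\le\log\det J+\operatorname{tr}\big(J^{-1}(U-I)\big).$$
Thus $\mathbb E\log\det U\le Ck$. The arithmetic–geometric mean inequality and Jensen's inequality give
$$\mathbb E\operatorname{tr}U^{-1/2}\ge k\exp\big(-\mathbb E\log\det U/(2k)\big)\ge ck .$$

Apply Lemma 3 to $S_u^\top$ with $a_t=\epsilon w_tx_t$ and $\alpha=k$, so that $V_T=kU$. By (1) and Lemma 2, $\mathbb E\|U^{-1/2}S_u\|^2\le Ck^2$.

For fixed $(o,W)$, neither $U$ nor $x_t$ depends on $u$. Integration by parts in $u$, together with (3), gives
$$\mathbb E\big\langle S_u,U^{-1/2}(x_t-x^*)\big\rangle=\mathbb E\operatorname{tr}\Big(U^{-1/2}\frac{\partial x^*}{\partial u}\Big)\ge ck .$$
By Cauchy–Schwarz, the left side is at most $Ck\sqrt{\mathbb E\|x_t-x^*\|^2}$. ∎

### C.5 Proof of Theorem 2

Use Instance S. Given $\Theta$, the mean loss at $z$ is $\mathbb Eb_t^2+\epsilon Q(x)+\kappa\|r\|^2$. Hence
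$$\mathcal R\ge\epsilon\sum_t\mathbb E\|x_t-x^*\|^2+\kappa\sum_t\mathbb E\|r_t\|^2.\tag{5}$$
If $\mathcal R>\epsilon T$ we are done, so assume otherwise. Then $\sum_t\mathbb E\|r_t\|^2\le\epsilon T/\kappa$.

The increments of $S_W$ are orthogonal. By (1) and Lemma 2,
$$\mathbb E\|S_W\|_F^2\le Ck^3+C\kappa\epsilon T\le Ck^3 .$$
Thus $\mathbb E\log\det J\le\mathbb E\operatorname{tr}J\le Ck$, which is condition (a). By the second part of Lemma 4,
$$\frac{\epsilon^2}k\sum_t\mathbb E\,x_t^\top J^{-1}x_t\le\frac{4\epsilon^3T}{k\kappa}=4k,$$
which is condition (b). Lemma 5 and (5) now give $\mathcal R\ge c\epsilon T=ck^{5/4}\sqrt T$. ∎

### C.6 Proof of Theorem 3

Use Instance A. Given $\Theta$, the mean loss is $\frac12+\mathbb E|\zeta|\cdot\sigma(z)$, where
$$\sigma(z)^2=\epsilon^2(1+Q(x))+\kappa^2\|r\|^2 .$$
Since $1+Q(x)\le4$ and $1+Q(x^*)\le1$,
$$\sigma(z)-\sigma(z^*)\ge\max\Big\{\frac\epsilon3\|x-x^*\|^2,\ \kappa\|r\|-\epsilon\Big\}.\tag{6}$$
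We may again assume $\mathcal R\le\epsilon T$. Then (6) gives $\sum_t\mathbb E\|r_t\|\le3\epsilon T/\kappa$.

*Condition (b).* The first part of Lemma 4, with $\delta=\epsilon/\kappa$, gives
$$\frac{\epsilon^2}k\sum_t\mathbb E\big[w_t^2x_t^\top J^{-1}x_t\big]\le\frac{4\epsilon^4T}{k\kappa^2}=4k .$$

*Condition (a).* Let $G=(\kappa/k)^2\sum_tx_tx_t^\top$, which is a function of $o$, and let $D=\mathbb E\log\det(I+G)$. Apply Lemma 3 to $S_W$ with $a_t=\kappa x_t$ and $\alpha=k^2$. With (1) and Lemma 2, this yields
$$\mathbb E\operatorname{tr}\big(J(I+G)^{-1}\big)\le C(k+D).\tag{7}$$

Since $x_t^\top J^{-1}x_t\le1$, the second part of Lemma 4 implies $x_t^\top J^{-1}x_t\le2\,\mathbb E[\|r_t\|\mid o]$. Therefore
$$\mathbb E\operatorname{tr}(J^{-1}G)\le\frac{6\kappa\epsilon T}{k^2}=\frac{6k}{(\log k)^2}.\tag{8}$$

Every eigenvalue $g$ of $G$ satisfies $g\le\kappa^2T/k^2\le k^2$. On this range, $\log(1+g)\le5(\log k)\sqrt{g/(1+g)}$, as one checks separately for $g\le1$ and $g>1$. Thus
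$$D\le5\log k\cdot\mathbb E\big\langle J^{-1/2}G^{1/2},\ J^{1/2}(I+G)^{-1/2}\big\rangle\le C\sqrt{k(k+D)},$$
where the last step uses Cauchy–Schwarz, (7) and (8). Since $D$ is finite, it follows that $D\le Ck$. Using (7) once more,
$$\mathbb E\log\det J\le D+\mathbb E\operatorname{tr}\big(J(I+G)^{-1}\big)\le Ck .$$

Both conditions of Lemma 5 hold. Combining that lemma with (6) gives
$$\mathcal R\ge c\epsilon T=\frac{c\,k^{4/3}\sqrt T}{(\log k)^{2/3}}.\qquad∎$$
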